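# On Submodular Maximization without an Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

A function that is non-negative and submodular on the feasible sets of an independence system need not have a non-negative submodular extension. We determine what this costs on $p$-systems, where such an extension is known to give a constant-factor approximation. For every fixed $p\ge2$, the best ratio achievable with polynomially many queries on systems of rank $k$ is $\Theta((\log k)^{-1/3})$.

## 1 Introduction

In many selection problems the objective is well behaved on the allowed solutions, and nothing is promised elsewhere. For example:

**Network Design:** One chooses links that must form a planar graph, and earns the value of the area served minus the cost of the links. Every planar network may pay for itself, although the complete network does not.

**Typed Sensor Placement:** Each site takes at most one sensor, of one of several types, and some combinations interfere. The objective is defined only for placements that can be deployed.

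Such problems have the form
$$\max\ f(S)\quad\text{subject to}\quad S\in\mathcal I,\tag{1}$$
where $f$ is non-negative and submodular *on $\mathcal I$ only*. Singh, Guillory and Bilmes [15] met these functions when reducing bisubmodular to submodular maximization. They proved that $f$ always has a submodular extension to all sets, but that non-negativity and monotonicity can be lost. They also noted that the classical analysis of the greedy algorithm uses infeasible sets, even though the algorithm does not. Their guarantee therefore assumes that a suitable extension exists.

Do the algorithms need this assumption, or only their proofs? We ask this for $p$-systems, the usual general setting for greedy algorithms. These include intersections of $p$ matroids and, with $p=3$, planar edge sets. If a non-negative extension exists, a ratio of $\Omega(1/p)$ is achievable with feasible queries alone [9].

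We show that without an extension, on systems of rank $k$:

1. a polynomial-time algorithm achieves ratio $\Omega_p((\log k)^{-1/3})$ on every $p$-system (Theorem 1);
2. this is optimal for every $p\ge2$, and no constant ratio is possible for any $p>1$ (Theorem 2);
3. the ratio remains constant on intersections of $p$ matroids, and is $\Omega_p((\log\log k)^{-2})$ for monotone objectives (Propositions 1 and 2).

Thus the two constraint classes, which both admit constant ratios in the classical theory, are separated by an unbounded factor.

The exponent has an informal explanation. An optimum can spread its value over $L\approx\log k$ scales of geometrically growing size, one unit per scale. Filling an $\eta$ fraction of each scale earns $\eta L$. To stop an algorithm there, an instance must use the chosen elements to cancel the marginal values of the optimum. In a $p$-system, only about an $\eta$ fraction of such a sparse sample need conflict with the optimum. The cancellation must come from these conflicts, so it grows quadratically with density and reaches $\eta^{-2}$. Non-negativity then exposes a solution of that value, and $\eta L=\eta^{-2}$ gives $\eta=L^{-1/3}$. Section 3 treats the easier cases, and Sections 4 and 5 prove the two matching bounds.

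## 2 Preliminaries

Let $\mathcal I$ be a downward-closed family of *feasible* subsets of an $n$-element set $V$, containing all singletons. Its rank $k$ is the largest size of a feasible set. A feasible set $I$ *blocks* $e$ if $e\in I$ or $I+e\notin\mathcal I$. Feasible supersets of $I$ then block $e$ too.

**Definition 1** ($p$-System). *$\mathcal I$ is a $p$-system if, for each $X\subseteq V$, the maximal feasible subsets of $X$ differ in size by a factor of at most $p$. Equivalently,*
$$\text{each } I\in\mathcal I \text{ blocks at most } p|I| \text{ elements of any } J\in\mathcal I.\tag{2}$$

To *scan $J$ into $I$ up to $s$* is to go through $J$ in a fixed order and insert each unblocked element, stopping after $s$ insertions. By (2), a scan of a feasible $J$ makes exactly $s$ insertions whenever
$$|J|\ge p(|I|+s).\tag{3}$$

**Definition 2** (Submodularity over $\mathcal I$ [15]). *$f:\mathcal I\to\mathbb R$ is submodular over $\mathcal I$ if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ whenever $A\cup B\in\mathcal I$.*

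Throughout, $f$ is non-negative and submodular over $\mathcal I$. Algorithms have a value oracle and a feasibility oracle, and OPT is the optimum of (1). We write $f(Y\mid G)=f(G\cup Y)-f(G)$, $x^\pm=\max(\pm x,0)$, and $\tau=\max_e f(e\mid\emptyset)^+$. If $G\cup C\cup Y\in\mathcal I$, then
$$f(Y\mid G)=f(Y\mid G\cup C)+f(C\mid G)-f(C\mid G\cup Y).\tag{4}$$
For $\delta_1\ge\delta_2\ge\dots\ge0$ we use the condensation inequality
$$\sum_{i\ge0}2^i\delta_{2^i}\le2\sum_t\delta_t.\tag{5}$$

**Lemma 1** (Scales). *Let $O\in\mathcal I$ and let $b\ge1$ be an integer. There are $L\le\log_2(k+1)$ disjoint sets $O_0,\dots,O_{L-1}\subseteq O$ with $|O_i|=b2^i$, and weights $w_i\ge0$, such that*
$$f(Y\mid\emptyset)\ge\sum_iw_i|Y\cap O_i|\quad\text{for all }Y\subseteq\bigcup_iO_i,$$
$$f(O)\le f(\emptyset)+b\tau+2b\sum_i2^iw_i.$$

Proofs omitted from the text are in the Appendix.

## 3 Two Easier Cases

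### 3.1 Matroid Intersections

**Proposition 1.** *If $\mathcal I$ is an intersection of $p$ matroids, a deterministic polynomial-time algorithm achieves ratio $1/(16p^2+4)$.*

The proof splits one feasible set into $2p$ parts and shows that some part is compatible with half of the optimum's weight. A general $p$-system has no such property.

### 3.2 Monotone Objectives

The next proof introduces the device that replaces it. We compare the solution with the optimum on short intervals of scales, and then merge the intervals.

**Proposition 2.** *Let $\mathcal I$ be a $p$-system, let $f$ be monotone on $\mathcal I$, and put $h=\lceil\log_2\log_2(k+1)\rceil$. The greedy solution $U$ satisfies*
$$\mathrm{OPT}\le\lceil3p\rceil(h+1)(2h+5)f(U).$$

*Proof.* Let greedy choose $u_1,u_2,\dots$, with gains $\delta_1\ge\delta_2\ge\dots$ padded by zeros. Put $P_i=\{u_t:t<2^i\}$. Apply Lemma 1 to an optimum with $b=\lceil3p\rceil(h+1)$.

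For $i=0,\dots,L-1$ in turn, choose $Y_i\subseteq O_i$ of size $2^i$, one element at a time. Keep $P_j\cup Y_j\cup\dots\cup Y_i$ feasible whenever $j$ is the left end of a dyadic subinterval of $[0,2^h)$ containing $i$. There are at most $h+1$ such sets, each of size less than $3\cdot2^i$. By (2) they cannot together block all of $O_i$, so the choice is possible. Put $Y_i=\emptyset$ for $i\ge L$.

For a dyadic interval $W$ with left end $j$, let $\varphi(W)=f(\bigcup_{i\in W}Y_i\mid P_j)$. The greedy rule gives $\varphi(\{i\})\le2^i\delta_{2^i}$. If $W$ has halves $W_1,W_2$ and $W_2$ starts at $j'$, submodularity and monotonicity give
$$\varphi(W)\le\varphi(W_1)+\varphi(W_2)+f(P_{j'})-f(P_j).$$
The differences $f(P_{j'})-f(P_j)$ sum to at most $f(U)$ on each of the $h$ levels. With (5), this gives $\sum_i2^iw_i\le\varphi([0,2^h))\le(h+2)f(U)$. Since $f(\emptyset)+\tau\le f(U)$, Lemma 1 completes the proof. □

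## 4 An Algorithm for General Objectives

In this section $\mathcal I$ is a $p$-system, and $O(\cdot)$ hides factors polynomial in $p$. Set
$$\ell=\lceil(\log_2(k+1))^{1/3}\rceil,\qquad\eta=\frac1{4\ell}.$$
If $k$ is unknown, use $p$ times the size of any maximal feasible set.

A sequence $u_1,u_2,\dots$ forming a feasible set defines random sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$ as follows. Color each element red independently with probability $\eta$. Put $S_t=S_{t-1}+u_t$ if $u_t$ is red and $f(u_t\mid S_{t-1})>0$, and $S_t=S_{t-1}$ otherwise.

**Algorithm.**

1. While some element is not blocked by $\{u_1,\dots,u_{t-1}\}$, let $u_t$ be such an element $e$ maximizing an estimate of $\mathbb E[f(e\mid S_{t-1})^+]$. Call the resulting feasible set $U$.
2. Return the output of randomized double greedy [1] on the subsets of $U$.

**Theorem 1.** *The algorithm runs in polynomial time, evaluates $f$ only on feasible sets, and has expected value at least $\mathrm{OPT}/O(\ell)$.*

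The proof occupies the rest of this section. It needs two lemmas. The first converts non-negativity into a bound on negative marginals.

**Lemma 2.** *Let $P,X$ be disjoint with $P\cup X\in\mathcal I$, and let $H$ be a uniformly random subset of $P$. Then*
$$\sum_{u\in P}\mathbb E\big[f(u\mid(H-u)\cup X)^-\big]\le2\,\mathbb Ef(H\cup X).$$

**Lemma 3.** *Let $D\ge0$ be a random variable, and suppose that the maximum of $\ell$ independent copies of $D$ has expectation at most $\lambda$. Then for every event $\mathcal E$,*
$$\mathbb E[D\mathbf 1_{\mathcal E}]\le2\lambda(\Pr[\mathcal E]+1/\ell).$$

### 4.1 The Greedy Step

Let $B=\max_{A\subseteq U}f(A)$. Double greedy is a $1/2$-approximation in expectation for unconstrained non-negative submodular maximization [1]. Step 2 therefore has expected value at least $B/2$.

Let $\delta_t$ be the true maximum of $\mathbb E[f(e\mid S_{t-1})^+]$ over the elements available at step $t$, with $\delta_t=0$ for $t>|U|$. These numbers are non-increasing. The sampled quantities lie in $[0,\tau]$. Hence $O(n^2\log n)$ simulations per step make all estimates accurate to $\tau/(2n)$ with probability at least $1/2$.

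Fix a $U$ obtained with accurate estimates. It suffices to prove $\mathrm{OPT}=O(\ell B)$. The first step is exact, so $B\ge f(\emptyset)+\tau$. Writing $S=S_{|U|}$, we also have $B\ge\mathbb Ef(S)\ge\eta(\sum_t\delta_t-\tau)$. Thus
$$\sum_t\delta_t=O(\ell B).\tag{6}$$

Let $O$ be an optimum with its elements in $U$ removed. Submodularity gives $\mathrm{OPT}\le f(O)+B$. Put $a=\lceil4p\rceil$ and apply Lemma 1 to $O$ with $b=a^3$. Then $L\le\ell^3$, and it remains to show that
$$\sum_i2^iw_i=O(\ell B).\tag{7}$$

For the analysis, each element of $U$ is independently red with probability $\eta$, blue with probability $\eta$, and otherwise uncolored. Let $R$ be the set of colored elements. Since $2\eta\le1/2$, we can couple it, independently for each element, with a uniformly random subset $H$ of $U$ so that $S\subseteq R\subseteq H$.

Put $P_i=\{u_t:t<2^i\}$. By (3) we may fix $X_i\subseteq O_i$ of size $a^22^i$ with $P_i\cup X_i\in\mathcal I$. Define
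$$e_i=\sum_{o\in X_i}f(o\mid S\cap P_i)^+.$$
Every element of $X_i$ is available at step $2^i$. So (5) and (6) give
$$\sum_i\mathbb Ee_i\le a^2\sum_i2^i\delta_{2^i}=O(\ell B).\tag{8}$$

### 4.2 Windows and Epochs

Group the scales $0,\dots,L-1$ into *windows* of $\ell$ consecutive scales, and the windows into *epochs* of $\ell$ consecutive windows. The last of each may be shorter. There are at most $\ell^2$ windows and at most $\ell$ epochs.

For a window or epoch $W=[j,j')$, write
$$P_W=P_j,\qquad U_W=P_{j'}\setminus P_j,\qquad\Delta_W=f(S\cap P_{j'})-f(S\cap P_j).$$
The $\Delta_W$ are non-negative. They sum to at most $B$ over all windows, and likewise over all epochs. For subsets $Y_i\subseteq O_i$, write $Y_W=\bigcup_{i\in W}Y_i$.

For a window $W$, an element $u\in U_W$ and a set $A\subseteq U$, define the *damage*
$$D_u(A)=\sum_{i\in W:\ u\in P_i}f\big(u\mid((A\cap P_i)-u)\cup X_i\big)^-,\qquad\lambda_u=\mathbb ED_u(H).$$
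The damage is non-decreasing in $A$ and does not depend on whether $u\in A$. Since $S\subseteq H$, we have $f((H\cap P_i)\cup X_i)\le B+e_i$. Lemma 2 and (8) then give
$$\sum_{u\in P_L}\lambda_u\le2\sum_i(B+\mathbb Ee_i)=O(\ell^3B).\tag{9}$$

The next lemma bounds the marginal value of the optimum when part of $S$ is left out.

**Lemma 4.** *Let $W$ be a window, $T\subseteq S\cap U_W$, and $Y_i\subseteq X_i$ for $i\in W$. If $(S\cap P_W)\cup T\cup Y_W\in\mathcal I$, then*
$$f\big(Y_W\mid(S\cap P_W)\cup T\big)\le\sum_{i\in W}e_i+\ell\Delta_W+\sum_{u\in(S\cap U_W)\setminus T}D_u(R).$$

*Proof.* Put $G_i=(S\cap P_W)\cup(T\cap P_i)$ and $C_i=(S\cap P_i)\setminus G_i$. By submodularity the left side is at most $\sum_{i\in W}f(Y_i\mid G_i)$. Inside the feasible set $P_i\cup X_i$, identity (4) reads
$$f(Y_i\mid G_i)=f(Y_i\mid S\cap P_i)+f(C_i\mid G_i)-f(C_i\mid G_i\cup Y_i).$$
The first term is at most $e_i$.

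For the other two, insert the elements of $C_i$ in the order chosen by the algorithm. In the second term, each $u_t$ joins a superset of $S_{t-1}$ and so contributes at most $f(u_t\mid S_{t-1})$. All such gains in $S$ are positive, so those of $C_i$ total at most $\Delta_W$.

In the third term, each $u$ joins a subset of $((R\cap P_i)-u)\cup X_i$. Its negated marginal is at most the $i$th summand of $D_u(R)$. Summing over $i\in W$ proves the lemma. □

### 4.3 Filtering

We now make almost all of $S$ compatible with a constant fraction of the optimum. Each window $W$ keeps a feasible set $I_W$, initially $P_W$. Each epoch $Q$ keeps a feasible set $I_Q$, initially $P_Q$.

List the elements of $P_L$ by non-increasing $\lambda_u$, and handle them in this order. Handle scale $i$ immediately after position $\ell2^i$. If the list ends first, handle the remaining scales in increasing order. This schedule does not depend on the colors.

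- **Handling $u\in U_W$, where $W\subseteq Q$.** Call $u$ *rejected*, whatever its color, if $I_W$ or $I_Q$ currently blocks it. If $u$ is colored, insert it into each of these two sets that does not block it.
- **Handling $i\in W\subseteq Q$.** Scan $X_i$ into $I_W$ up to $a2^i$, and let $Y_i$ be the inserted set. Then scan $Y_i$ into $I_Q$ up to $2^i$, and let $Z_i$ be the inserted set.

The evolution of $I_W$ depends only on the colors in $U_W$. Whether $u$ is rejected depends only on colors earlier in the list.

**Lemma 5.** *We have $\mathbb E|Z_i|\ge2^{i-1}$ for every scale $i$, and*
$$\mathbb E\sum_{u\in P_L\text{ red and rejected}}D_u(R)=O(\ell B).$$

*Proof.* At most $2\eta\ell2^i=2^{i-1}$ colored elements are handled before scale $i$ in expectation. With probability at least $1/2$ there are at most $2^i$. In that case $|I_W|\le(a+2)2^i$ and $|I_Q|\le3\cdot2^i$ when scale $i$ is reached. Since $a^2\ge p(2a+2)$ and $a\ge4p$, both scans reach their targets by (3). This proves the first claim.

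Next consider the moment just after the $t$th element is handled. The scales handled so far satisfy $\sum2^i\le2t/\ell$. A set $I_W$ can have rejected an element only if it contains an element of $O$, because $U$ is feasible. In that case the first scale $j$ of $W$ has been handled, and $|P_W|<2^j$. The total size of these sets $I_W$ is therefore at most $2(a+1)t/\ell$ plus the number of colored elements so far. The same bound holds for the sets $I_Q$.

Rejected elements stay blocked. By (2) with $J=U$, the expected number of rejected elements among the first $t$ is $O(t/\ell)$. The list is sorted, so summation by parts gives
$$\sum_u\lambda_u\Pr[u\text{ rejected}]\le O(1/\ell)\sum_u\lambda_u.$$

The union of $\ell$ independent copies of $R$ contains each element independently with probability at most $1/2$. As $D_u$ is non-decreasing, Lemma 3 applies to $D_u(R)$ with $\lambda=\lambda_u$. Neither $D_u(R)$ nor the rejection of $u$ depends on the color of $u$. The expectation in the second claim is thus at most
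$$2\eta\sum_u\lambda_u\big(\Pr[u\text{ rejected}]+1/\ell\big)\le O(\ell^{-2})\sum_u\lambda_u,$$
which is $O(\ell B)$ by (9). □

### 4.4 Proof of Theorem 1

From now on $I_W$ and $I_Q$ denote the final sets. Let $T_W$ consist of the elements of $S\cap U_W$ that were not rejected. Then $T_W\cup Y_W\subseteq I_W$, and $T_W\cup Z_W\subseteq I_Q$ for $W\subseteq Q$.

Apply Lemma 4 to $T_W$ and the sets $Z_i$, and sum over windows. By (8) and Lemma 5,
$$\sum_W\mathbb Ef\big(Z_W\mid(S\cap P_W)\cup T_W\big)\le O(\ell B).\tag{10}$$
Apply it also to $T=\emptyset$ and the sets $Y_i$. The expected damage of all red elements is at most $\eta\sum_u\lambda_u$, so by (8) and (9),
$$\sum_W\mathbb Ef(Y_W\mid S\cap P_W)\le O(\ell^2B).\tag{11}$$

We next merge the windows of an epoch $Q$. For $W\subseteq Q$ put
$$G_W=(S\cap P_Q)\cup T_W,\qquad C_W=S\cap(P_W\setminus P_Q),\qquad A_Q=\bigcup_{W\subseteq Q}G_W.$$
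Submodularity inside $I_Q$ gives $f(Z_Q\mid A_Q)\le\sum_{W\subseteq Q}f(Z_W\mid G_W)$. Inside $I_W$, identity (4) gives
$$f(Z_W\mid G_W)=f\big(Z_W\mid(S\cap P_W)\cup T_W\big)+f(C_W\mid G_W)-f(C_W\mid G_W\cup Z_W).$$
The first terms are bounded by (10). The second term is at most $f(C_W\mid S\cap P_Q)\le\Delta_Q$, so these terms total at most $\ell B$.

For the third term, let $J_W=I_W\setminus P_W$. This set contains $T_W\cup Z_W$, and it is independent of the colors and of $H$ on $P_W$. Submodularity inside $I_W$ gives
$$-f(C_W\mid G_W\cup Z_W)\le\sum_{u\in P_W\text{ red}}f\big(u\mid((H\cap P_W)-u)\cup J_W\big)^-.$$
Condition on $J_W$ and apply Lemma 2. The right side has expectation at most
$$2\eta\,\mathbb Ef\big((H\cap P_W)\cup J_W\big)\le2\eta\big(B+\mathbb Ef(Y_W\mid S\cap P_W)\big),$$
where we used $J_W\setminus U=Y_W$ and $S\subseteq H$. By (11), these bounds sum to $O(\ell B)$ over the at most $\ell^2$ windows. Hence
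$$\sum_Q\mathbb Ef(Z_Q\mid A_Q)\le O(\ell B).\tag{12}$$

The filter treats red and blue alike. So (12) also holds for the sets $A'_Q$ defined from the blue elements in the same way. The sets $A_Q,A'_Q,Z_Q$ are pairwise disjoint and lie in $I_Q$. Their union has non-negative value, and therefore
$$f(Z_Q)\le f(A_Q\cup Z_Q)+f(A'_Q\cup Z_Q)\le2B+f(Z_Q\mid A_Q)+f(Z_Q\mid A'_Q).$$
Summing over the at most $\ell$ epochs and using Lemmas 1 and 5,
$$\tfrac12\sum_i2^iw_i\le\sum_Q\mathbb Ef(Z_Q)=O(\ell B).$$
This is (7). □

## 5 A Matching Lower Bound

**Theorem 2.** *Fix an integer $r\ge2$. For infinitely many $k$ there is a family of instances of (1), each an $\frac r{r-1}$-system of rank $k$ on $n\le k^2$ elements, with the following property. Every randomized algorithm making at most $\exp(n^{1/9})$ value and feasibility queries has, on some instance, expected value at most*
$$O_r\big((\log k)^{-1/(r+1)}\big)\cdot\mathrm{OPT}.$$

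Taking $r=\lceil p/(p-1)\rceil$ and using Theorem 1 gives our main conclusion.

**Corollary 1.** *For each fixed $p\ge2$, the optimal ratio for (1) on $p$-systems, with polynomially many queries, is $\Theta((\log k)^{-1/3})$. For each $p>1$, no constant ratio is achievable.*

To prove Theorem 2, let $L$ be large and set
$$\eta=L^{-1/(r+1)},\qquad\gamma=\frac{\eta^{2r+1}}{12r^2},\qquad N=\lceil2/\gamma\rceil.$$

### 5.1 The Feasible Sets

Scale $i\in\{1,\dots,L\}$ has $k_i=r2^{L+i}$ *sites*. An element is a site together with one of $N$ labels. A *labeling* is a set with at most one element per site. Thus $k=\sum_ik_i$ and $n=Nk\le2^{3L}\le k^2$.

An instance hides two independent random choices. Each site has a uniformly random *correct* label, and its other labels are *wrong*. The sites of each scale are partitioned uniformly at random into *groups* of size $r$.

For a labeling $S$, call a group *full* if all its sites carry wrong labels. Let $\Phi(S)$ be the total number of full groups. In scale $i$, let $x_i$ and $y_i$ be the fractions of sites with correct and wrong labels, and let $q_i$ be the fraction of groups that are full. Scale $i$ is *exposed* if $x_i>\gamma$. Define
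$$\mathcal I=\{S\text{ a labeling}:\ \Phi(S)\le2k_i\text{ for every exposed scale }i\}.$$

**Lemma 6.** *$\mathcal I$ is an $\frac r{r-1}$-system of rank $k$.*

*Proof.* Deleting elements neither raises $\Phi$ nor exposes a scale, so $\mathcal I$ is downward closed. The all-correct labeling is feasible, so the rank is $k$.

Let $I\in\mathcal I$. A feasible set uses each site at most once. To verify (2), it therefore suffices to count the sites with an element blocked by $I$. There are three kinds.

- The $|I|$ sites used by $I$.
- Unused sites with a blocked wrong label. Adding that label must raise $\Phi$, so the other $r-1$ sites of the group carry wrong labels. There are at most $(|I|-r\Phi(I))/(r-1)$ such sites.
- Unused sites with a blocked correct label. Adding that label must expose a scale with $2k_i<\Phi(I)$. Since the $k_i$ double, these scales hold at most $\Phi(I)$ sites in all.

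The total is at most $|I|+|I|/(r-1)$. □

### 5.2 The Objective

Let $\sigma(z)=6z^5-15z^4+10z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, with $0\le\sigma'\le2$ and $|\sigma''|\le6$. Put
$$\chi(y)=\sigma(y/\eta-2),\qquad\theta(q)=1-\sigma(q/\eta^r-1).$$
Define $g$ on $[0,2]$ by
$$g(0)=0,\qquad g'(z)=2(4-z/\eta)^++\eta(2-z),$$
so that $0\le g\le18\eta$. With $\hat x=\min(x,\gamma)$, let
$$F(x,y,q)=g(y+\hat x)+\hat x\,\chi(y)\theta(q)+(x-\hat x)(1-q/\eta^r).$$
For every labeling $S$, set
$$f(S)=2r\eta^{-r}\,\mathbf 1[S\ne\emptyset]+\sum_{i=1}^LF(x_i,y_i,q_i).$$

The first term of $F$ makes a few correct labels look like wrong ones. The last rewards many correct labels, unless full groups cancel them. The middle term restores submodularity on labelings with many wrong labels but unusually few full groups.

**Lemma 7.** *$f$ is submodular over the family of all labelings, and non-negative on $\mathcal I$.*

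### 5.3 Proof of Theorem 2

The all-correct labeling shows that $\mathrm{OPT}\ge(1-\gamma)L\ge L/2$. By symmetry, OPT does not depend on the hidden choices.

Call a labeling *typical* if every scale has $x_i\le\gamma$ and satisfies $y_i\le2\eta$ or $q_i\ge2\eta^r$. A typical labeling has no exposed scale, so it is feasible. It also has $\chi(y_i)\theta(q_i)=0$ for all $i$, so its value is
$$f_0(S)=2r\eta^{-r}\,\mathbf 1[S\ne\emptyset]+\sum_ig(x_i+y_i)\le(2r+18)\eta L.\tag{13}$$
Here we used $\eta^{-r}=\eta L$. The function $f_0$ depends only on how many sites of each scale are used, and not on the hidden choices.

Fix a labeling $S$. Each of its labels is correct independently with probability at most $\gamma/2$. Hoeffding's inequality gives $\Pr[x_i>\gamma]\le\exp(-\gamma^2k_i/2)$.

Now condition on the correct labels, and suppose $y_i>2\eta$. Over the random partition, for large $L$,
$$\mathbb Eq_i\ge(y_i-r/k_i)^r\ge3\eta^r.$$
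Generate the partition from a random permutation of the sites. A transposition changes $q_i$ by at most $r/k_i$. Revealing the permutation one position at a time, Azuma's inequality gives
$$\Pr[q_i<2\eta^r]\le\exp\big(-\eta^{2r}k_i/(2r^2)\big).$$
We have $k_i\ge2^L$, while $1/\eta$ and $1/\gamma$ are polynomial in $L$. Thus $S$ is atypical with probability at most $\exp(-2^{L/2})$ for large $L$.

Fix the algorithm's random bits, and run it against the objective $f_0$ with all labelings feasible. Its queries and output do not depend on the hidden choices, and there are at most $\exp(2^{L/3})+1$ of them. With probability at least $1-\eta$, all labelings among them are typical. The run on the true instance then receives the same answers, and its output obeys (13).

Averaged over instances and random bits, the value is therefore at most
$$(2r+18)\eta L+\eta\,\mathrm{OPT}\le(4r+37)\eta\,\mathrm{OPT}.$$
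Some instance does no better than this average. Since $L=\Theta(\log k)$, the theorem follows. □

The bound persists if the algorithm may evaluate a real-valued submodular extension on all sets. Choose $K$, depending only on $r$ and $L$, with $|f|\le K$ on labelings, and give every other set the value $-K3^{|S|}$. These values reveal nothing. They preserve submodularity: if $S+e+e'$ is not a labeling, then
$$f(S+e)+f(S+e')\ge-2K3^{|S|+1}\ge K-K3^{|S|+2}\ge f(S)+f(S+e+e').$$

## 6 Related Work

For globally monotone submodular functions, greedy has ratio $1/(p+1)$ on $p$-systems [8, 2]. For globally non-negative ones, Gupta et al. [9] obtained $\Omega(1/p)$, and Feldman, Harshaw and Karbasi [6, 7] improved this to $1/(p+O(\sqrt p))$. These analyses use the value of a union of two feasible sets. Theorem 2 shows that, in the non-monotone case, no analysis can dispense with assumptions on infeasible sets.

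After [15], Ward and Živný [17] and Iwata, Tanigawa and Yoshida [12] maximized bisubmodular and $k$-submodular functions without an extension. Sakaue [14] added a matroid constraint, and Chen [3] settled the unconstrained monotone threshold. In these works the domain is a matroid and some form of monotonicity is assumed. Pedramfar and Aggarwal [13] restrict the queries to be feasible, but their objectives remain well behaved everywhere. Guarantees for possibly negative objectives have been given in terms of a decomposition into reward and cost [11], or of curvature [4]. We know of no earlier approximation bound for (1) on general $p$-systems that assumes nothing further about $f$.

Several ingredients are borrowed. Following greedy by unconstrained maximization is due to [9], and subsampling within greedy appears in [6]. Growing disjoint solutions together appears in [10, 7], although Proposition 1 also keeps their union feasible. Hiding an optimum by concentration follows [5, 16], with hidden labels as in [12] and a one-sided cutoff as in [3]. The new ingredients are the filtering across scales in Section 4 and the hidden groups in Section 5.

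## 7 Conclusions

The missing extension identified in [15] is a real obstacle to approximation. On $p$-systems with fixed $p\ge2$, it costs a factor of $\Theta((\log k)^{1/3})$.

Three questions remain: (i) for $1<p<2$, we place the exponent only between $1/(\lceil p/(p-1)\rceil+1)$ and $1/3$; (ii) we have not decided whether monotone objectives admit a constant ratio; (iii) our lower bound hides the constraint behind an oracle, so explicit systems such as planar edge sets may be easier.

## Appendix

*Proof of Lemma 1.* Order $O$ greedily, so that the successive marginals are non-increasing, and discard the elements whose marginal is not positive. Cut the rest into consecutive runs of sizes $b,2b,4b,\dots$, the last possibly incomplete. Let $O_0,\dots,O_{L-1}$ be the complete runs, and let $w_i$ be the last marginal in $O_i$. Then $2^L-1\le k$.

Inserting the elements of $Y$ in the same order can only raise their marginals, which gives the first inequality. The first run contributes at most $b\tau$ to $f(O)$, and the run following $O_i$ contributes at most $2b2^iw_i$. This gives the second. □

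*Proof of Proposition 1.* Keep $4p$ disjoint sets $S_1,\dots,S_{4p}$, initially empty, whose union $U$ is feasible. Among elements $e$ not blocked by $U$ and indices $c$, find the largest $f(e\mid S_c)$. Add $e$ to $S_c$ if this gain is positive, and otherwise stop. Return the best $S_c$, of value $M$. The gains $\delta_t$, padded by zeros, are non-increasing and sum to at most $4pM$.

Order an optimum $O$ by the time at which $U$ first blocks each element, with never-blocked elements last. By (2), the $s$th element is not blocked by the first $\lceil s/p\rceil-1$ choices. Its marginal on any final $S_c$ with which it is feasible is therefore at most $\delta_{\lceil s/p\rceil}$. So for $Y\subseteq O$ with $S_c\cup Y\in\mathcal I$,
$$f(S_c\cup Y)\le M+p\sum_t\delta_t\le(1+4p^2)M.$$

Now order $O$ greedily, and let the weight $w$ of an element be its marginal in this order. These weights are non-increasing, and non-negative because $O$ is optimal. Put $U_j=S_{2j-1}\cup S_{2j}$ for $j\le2p$. In one matroid, go through $O$, adding elements to $U_j$ and discarding those that create a circuit. The number discarded from a prefix $A$ is $\nu(U_j\cup A)$, where $\nu$ is size minus rank. Since $\nu$ is supermodular and $A$ and $U$ are independent,
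$$\sum_j\nu(U_j\cup A)\le\nu(U\cup A)\le|A|.$$

By summation by parts, the weight discarded over all $j$ is at most $w(O)$. Over all $p$ matroids it is at most $p\,w(O)$. Hence for some $j$, the set $Y$ of elements discarded in no matroid has $w(Y)\ge w(O)/2$. Then $f(Y)\ge\mathrm{OPT}/2$ and $U_j\cup Y\in\mathcal I$. Since $f(U_j\cup Y)\ge0$,
$$\mathrm{OPT}/2\le f(S_{2j-1}\cup Y)+f(S_{2j}\cup Y)\le2(1+4p^2)M.\qquad\square$$

*Proof of Lemma 2.* Let $C$ consist of the elements $u\in P\setminus H$ with $f(u\mid H\cup X)<0$. Then
$$0\le f(H\cup X\cup C)\le f(H\cup X)-\sum_{u\in P\setminus H}f(u\mid H\cup X)^-.$$
Take expectations. Each $u$ lies outside $H$ with probability $1/2$, independently of $H-u$. □

*Proof of Lemma 3.* Assume $\lambda>0$, as otherwise $D=0$ almost surely. By Markov's inequality, any $\ell-1$ copies are all at most $2\lambda$ with probability at least $1/2$. The events that one specified copy alone exceeds $2\lambda$ are disjoint. Therefore
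$$\lambda\ge\frac\ell2\,\mathbb E[D\mathbf 1_{D>2\lambda}].$$
Now use $D\mathbf 1_{\mathcal E}\le2\lambda\mathbf 1_{\mathcal E}+D\mathbf 1_{D>2\lambda}$. □

*Proof of Lemma 7.* An unexposed scale has $F\ge0$, and an exposed scale has $F\ge-q_i/\eta^r$. If $S\in\mathcal I$ and $j$ is its smallest exposed scale, then
$$\sum_{i\text{ exposed}}q_i\le r\Phi(S)/k_j\le2r.$$
Thus $f(S)\ge0$.

The indicator $\mathbf 1[S\ne\emptyset]$ is submodular, and different scales do not interact. It remains to check that the second difference of $F$ is non-positive for two elements at distinct unused sites of one scale $i$. Note that $\gamma\le\eta/2$ and $g'\ge0$. Also $g''\le-\eta$ almost everywhere, and $g''\le-2/\eta$ on $(0,4\eta)$.

*At least one of the two labels is correct.* Its marginal is an integral of
$$F_x=\begin{cases}g'(y+x)+\chi(y)\theta(q),&x<\gamma,\\ 1-q/\eta^r,&x>\gamma.\end{cases}$$
It suffices to show that $F_x$ is non-increasing in each variable. This is clear for $q$. For $y$, the derivative $\chi'\le2/\eta$ vanishes outside $(2\eta,3\eta)$, and inside that interval $g''(y+x)\le-2/\eta$ when $x<\gamma$. For $x$, only the jump at $\gamma$ needs checking:
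$$1-q/\eta^r\le g'(y+\gamma)+\chi(y)\theta(q).$$
If $q\ge\eta^r$, the left side is at most $0$. Otherwise $\theta(q)=1$. Then either $y\ge3\eta$ and $\chi(y)=1$, or $y+\gamma\le3.5\eta$ and $g'(y+\gamma)\ge1$.

*Both labels are wrong.* Hold $x$ fixed, and replace the indicator that site $s$ has a wrong label by a variable $v_s\in[0,1]$. Then
$$y=\frac1{k_i}\sum_sv_s,\qquad q=\frac r{k_i}\sum_{\text{groups }G}\ \prod_{s\in G}v_s.$$
Put $\beta_s=k_i\,\partial q/\partial v_s\in[0,r]$. For $s\ne s'$, almost everywhere,
$$k_i^2\frac{\partial^2F}{\partial v_s\partial v_{s'}}=g''+\hat x\big(\chi''\theta+(\beta_s+\beta_{s'})\chi'\theta'+\beta_s\beta_{s'}\chi\theta''\big)+k_i^2F_q\frac{\partial^2q}{\partial v_s\partial v_{s'}}.$$
The last term is non-positive because $F_q\le0$, and also $\chi'\theta'\le0$. The whole expression is therefore at most
$$-\eta+\gamma\big(6\eta^{-2}+6r^2\eta^{-2r}\big)\le0.$$
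The first derivatives are Lipschitz in $(v_s,v_{s'})$, so integrating over $[0,1]^2$ gives the required second difference. □

## References

[1] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5), 2015.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[3] S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677.

[4] Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

[5] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[6] M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

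[7] M. Feldman, C. Harshaw, and A. Karbasi. How do you want your greedy: Simultaneous or repeated? *JMLR*, 24, 2023.

[8] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Polyhedral Combinatorics*, pages 73–87, 1978.

[9] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*, 2010.

[10] K. Han, Z. Cao, S. Cui, and B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In *NeurIPS*, 2020.

[11] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

[12] S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, 2016.

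[13] M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[14] S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. *Discrete Optimization*, 23, 2017.

[15] A. P. Singh, A. Guillory, and J. Bilmes. On bisubmodular maximization. In *AISTATS*, 2012.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

[17] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.
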